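# A parity criterion for the null controllability of a quadratic degenerate parabolic cascade by one boundary force

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider two parabolic equations on $(0,1)$ with diffusion coefficients $x^\alpha$ and $dx^\alpha$. The first is linear and is controlled at $x=1$. The second has the reaction term $y_1+ay_2+b(x)y_1^2$, where $b$ is $C^2$ and $b(0)b(1)\neq0$. Assume that $0<\alpha<2$ and $d>1/2$, or that $0<\alpha<1$ and $d<1/2$. For nonresonant $(d,a)$ outside one explicit line, we prove that local null controllability is decided by a series of small divisors taken over the modes of one parity. If the series converges, the system is locally null controllable in every time. If it diverges, no nonzero state can be driven to zero in any time. Both cases occur for every value in $[0,\infty]$ of the minimal control time of the linearized system.

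## 1. Introduction

A linear parabolic system with one boundary control may need a positive, or even infinite, time to be driven to zero. This phenomenon has been analyzed in detail [1, 4, 16]; see also [11] for distributed controls. We ask what becomes of it when a nonlinear reaction is added.

We study the system

$$
\begin{cases}
\partial_ty_1-(x^\alpha\partial_xy_1)_x=0 &\text{in } Q_T=(0,T)\times(0,1),\\
\partial_ty_2-d\,(x^\alpha\partial_xy_2)_x=y_1+ay_2+b(x)y_1^2 &\text{in } Q_T,\\
y_1(t,1)=v(t),\quad y_2(t,1)=0,\\
y(t,0)=0\ \text{ if }\alpha<1,\qquad (x^\alpha y_x)(t,0)=0\ \text{ if }\alpha\ge1,\\
y(0,\cdot)=y_0.
\end{cases}\tag{1.1}
$$

Here $\alpha\in[0,2)$, $d>0$, $a\in\mathbb R$, and $b\in C^2([0,1])$ satisfies $b(0)b(1)\ne0$. States and controls are real. The *linearized system* is obtained by deleting $by_1^2$.

Let $j_{\nu,n}$ be the positive zeros of the Bessel function $J_\nu$, and put

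$$
\kappa=\frac{2-\alpha}2,\qquad \nu=\frac{|1-\alpha|}{2-\alpha},\qquad \lambda_n=\kappa^2j_{\nu,n}^2,\qquad \mu_m=d\lambda_m-a,
$$

$$
\delta_m=\min_{n\ne m}|\mu_m-\lambda_n|,\qquad \omega_m=\log^+(1/\delta_m).
$$

Throughout the paper we assume the nonresonance condition

$$\delta_m>0\quad\text{for all }m\ge1.\tag{1.2}$$

For $d=1$, this is the spectral condition of Fernández-Cara, González-Burgos and de Teresa [8], in the degenerate form used by Arias, Hajjaj and Sbai [2]. The paper [2] is our starting point. It bounds the cost of the linear control by $Ce^{M/T}$, and then treats reactions quadratic in $y_2$ by the source term method of Liu, Takahashi and Tucsnak [12]; see also [9, 13]. That method needs linear controllability in arbitrarily short times, with a bound on the cost. For $d\neq1$ the numbers $\delta_m$ can be extremely small, and the linear situation is as follows.

**Theorem 1.1.** *Assume (1.2) and let $T_{\rm lin}=\limsup_m\omega_m/\mu_m$. The linearized system is null controllable in $L^2(0,1)^2$ at every time $T>T_{\rm lin}$, and at no time $T<T_{\rm lin}$.*

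This is the degenerate version of a result of [1], and we prove it only for comparison. To state the nonlinear results, we use two definitions.

- System (1.1) is *small-time locally null controllable* (STLNC) if, for all $T,\eta>0$, every sufficiently small $y_0\in L^2(0,1)^2$ can be driven to zero at time $T$ with $\|v\|_{L^\infty}\le\eta$.
- System (1.1) is *rigid* if, for all $T>0$, $y_0\in L^2(0,1)^2$ and $v\in L^2(0,T)$, the equality $y(T)=0$ implies $y_0=0$ and $v=0$. No smallness is assumed here.

Let $B_i=\{m\in\mathbb N:2^i\le m<2^{i+1}\}$. For a set $\mathcal M$ of positive integers, define

$$
\mathcal B(\mathcal M)=\sum_{i\ge0}4^{-i}\max_{m\in\mathcal M\cap B_i}\omega_m ,\qquad \max\emptyset=0 .
$$

**Theorem 1.2.** *Let $0<\alpha<2$ and $d>1/2$, or let $0<\alpha<1$ and $d<1/2$. Assume (1.2) and*

$$16a\neq(1-d)\,\alpha(3\alpha-4).\tag{1.3}$$

*Let $\mathcal M$ be the set of odd positive integers if $(2d-1)b(0)b(1)>0$, and the set of even positive integers otherwise.*

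1. *If $\mathcal B(\mathcal M)<\infty$, then (1.1) is STLNC.*
2. *If $\mathcal B(\mathcal M)=\infty$, then (1.1) is rigid.*

Let $T_{\rm nl}$ be the infimum of the times at which all sufficiently small data of (1.1) can be driven to zero. Under the assumptions of Theorem 1.2, $T_{\rm nl}$ is either $0$ or $\infty$, however small $b$ is. The next result shows that $T_{\rm lin}$ does not determine which.

**Theorem 1.3.** *Fix $\alpha\in(0,2)$, $b$ as above, $T_1\in[0,\infty]$ and $T_2\in\{0,\infty\}$. The pairs $(d,a)$ that satisfy (1.2), (1.3), $T_{\rm lin}=T_1$ and $T_{\rm nl}=T_2$ are dense in $(1/2,\infty)\times\mathbb R$.*

Thus the linearization can be misleading in both directions. It may be null controllable in every time while (1.1) is rigid. It may also be null controllable in no time while (1.1) is STLNC.

The first of these effects already occurs with constant coefficients.

**Theorem 1.4.** *Let $\alpha=a=0$, $b\equiv1$ and $0<d<1/2$. Assume that $\sqrt d$ is irrational, and let $q_j$ be the denominators of its continued fraction convergents. Then (1.1) is STLNC if*

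$$\sum_j\frac{\log q_{j+1}}{q_j^2}<\infty,$$

*and it is rigid otherwise.*

For example, if the partial quotient of index $j+1$ is $\lceil e^{q_j^2/j}\rceil$ for large $j$, then $T_{\rm lin}=0$ and the system is rigid. Our series are modelled on Brjuno's, and Theorem 1.4 is analogous to Yoccoz's theorem on the quadratic polynomial [18].

The role of parity has a simple explanation. The term $by_1^2$ acts on the $m$-th mode of $y_2$ mainly at the two ends of the interval. Rapidly oscillating controls act near $x=1$. Slowly modulated ones are focused by the degeneracy and act near $x=0$. The $m$-th eigenfunction has $m-1$ interior zeros, so the two effects have the same sign for one parity and opposite signs for the other. In the first case the reaction is a drift that the linear coupling must overcome. In the second it can replace the linear coupling.

Several ingredients come from earlier work. The use of higher order terms to recover lost directions goes back to Coron and Crépeau [5]. Beauchard and Marbach [3] obtained quadratic obstructions and quadratic controllability for parabolic equations whose linearization misses some directions. For a specially designed nonlinearity they recovered infinitely many directions. We share with [3] and with Coron, Koenig and Nguyen [6] the use of Plancherel's formula to analyze the quadratic term. Our elementary controls come from the flatness method [14, 15]. We know of no earlier necessary and sufficient condition for a nonlinear coupled system whose linearization has a minimal time caused by small divisors.

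The proofs use the cascade structure and the exactly quadratic reaction, and we make no claim for other nonlinearities. For parameters not covered by Theorems 1.2 and 1.4 we give no characterization, although $\mathcal B(\mathbb N^*)<\infty$ remains sufficient by Proposition 5.3.

### Plan of the paper

Section 2 fixes the notion of solution. Section 3 contains the spectral estimates. Section 4 constructs elementary controls and proves Theorem 1.1. Section 5 proves Theorems 1.2–1.4. The Appendix determines the sign of an integral of three Bessel functions.

## 2. Preliminary results

### 2.1. Functional framework

The letters $c,C$ denote positive constants independent of the mode indices, and $\langle f,g\rangle=\int_0^1fg\,dx$. Replacing $(y,v,b)$ by $(b(1)y,\,b(1)v,\,b/b(1))$, we assume from now on that $b(1)=1$.

Let $\mathcal Au=-(x^\alpha u')'$ be the self-adjoint operator in $L^2(0,1)$ with the homogeneous boundary conditions of (1.1). By [10, 15], its eigenvalues are the $\lambda_n$, with the orthonormal basis of eigenfunctions

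$$
\Phi_n(x)=(-1)^{n-1}\frac{\sqrt{2\kappa}}{|J_\nu'(j_{\nu,n})|}\,x^{\frac{1-\alpha}2}J_\nu(j_{\nu,n}x^\kappa),\qquad \Phi_n'(1)=-\sqrt{2\kappa\lambda_n}.
$$

McMahon's expansion [17, §15.53] gives

$$
\lambda_n=\kappa^2\pi^2\Big(n+\frac\nu2-\frac14\Big)^2-\frac{\alpha(3\alpha-4)}{16}+O(n^{-2}).\tag{2.1}
$$

In particular $|\lambda_n-\lambda_l|\ge c|n^2-l^2|$. It follows from (3.1) below that $\|\Phi_n\|_\infty\le Cn^C$.

The form of $\mathcal A$ is a Dirichlet form. Hence $e^{-t\mathcal A}$ extends to a strongly continuous contraction semigroup on $L^1(0,1)$ [7, §§1.3–1.4]. Its kernel is $\sum_n e^{-\lambda_nt}\Phi_n\otimes\Phi_n$, so a function $f\in L^1$ is determined by its coefficients $\langle f,\Phi_n\rangle$.

### 2.2. Well-posedness

Let $y_0\in L^2(0,1)^2$ and $v\in L^2(0,T)$. The transposition solution of the first equation is defined by

$$(\partial_t+\lambda_n)\langle y_1,\Phi_n\rangle=-\Phi_n'(1)\,v.\tag{2.2}$$

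Since $\sum_n\Phi_n'(1)^2/\lambda_n^2<\infty$, Young's inequality gives $\|y_1\|_{L^2(Q_T)}\le C(\|y_0\|_{L^2}+\|v\|_{L^2})$. Therefore $y_1+by_1^2\in L^1(Q_T)$, and Duhamel's formula defines $y_2\in C([0,T];L^1)$. It is characterized by its initial value and

$$(\partial_t+\mu_m)\langle y_2,\Phi_m\rangle=\langle y_1+by_1^2,\Phi_m\rangle.\tag{2.3}$$

So (1.1) has a unique global solution, and $y(T)=0$ if and only if all these coefficients vanish at $T$.

## 3. Spectral properties

### 3.1. The scalar degenerate operator

Define

$$
\phi(x,z)=x^{(1-\alpha)_+}\sum_{l\ge0}\frac{\Gamma(\nu+1)}{l!\,\Gamma(l+\nu+1)}\Big(\frac{-zx^{2\kappa}}{4\kappa^2}\Big)^l .
$$

For $z=\kappa^2\zeta^2$ this equals $\Gamma(\nu+1)(2/\zeta)^\nu x^{(1-\alpha)/2}J_\nu(\zeta x^\kappa)$. It solves $-(x^\alpha\phi')'=z\phi$ with the boundary condition at $0$. The zeros of $\phi(1,\cdot)$ are the $\lambda_n$ and are simple, and $\phi(\cdot,\lambda_n)$ is a multiple of $\Phi_n$. Moreover,

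$$
|\phi(x,\kappa^2\zeta^2)|\le e^{|\operatorname{Im}\zeta|},\qquad \|\phi(\cdot,z)\|_{L^2}\ge c(1+|z|)^{-C}.\tag{3.1}
$$

The first bound follows from Poisson's integral for $J_\nu$. The second holds because the series gives $|\phi|\ge\frac23x^{(1-\alpha)_+}$ wherever $|z|x^{2\kappa}\le\kappa^2$. Green's formula gives

$$(z-\lambda_n)\langle\phi(\cdot,z),\Phi_n\rangle=\Phi_n'(1)\,\phi(1,z).\tag{3.2}$$

**Lemma 3.1.** *Let $I_m=\langle\phi(\cdot,\mu_m),\Phi_m\rangle$. Then*

$$|\phi(1,z)|\ge c(1+|z|)^{-C}\min\big(1,\operatorname{dist}(z,\{\lambda_n\})\big),\tag{3.3}$$

$$cm^{-C}e^{-\omega_m}\le|I_m|\le Cm^Ce^{-\omega_m}.\tag{3.4}$$

*Proof.* By (3.2) and Parseval's identity,

$$\|\phi(\cdot,z)\|_{L^2}^2=|\phi(1,z)|^2\sum_n\frac{2\kappa\lambda_n}{|z-\lambda_n|^2}.$$

Together with (3.1), this proves (3.3). In the same way,

$$\|\phi(\cdot,\mu_m)\|_{L^2}^2=I_m^2\Big(1+\sum_{n\ne m}\frac{\lambda_n(\mu_m-\lambda_m)^2}{\lambda_m(\mu_m-\lambda_n)^2}\Big).$$

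The left side lies between $cm^{-C}$ and $C$. The bracket lies between $1$ and $Cm^Ce^{2\omega_m}$. If $m$ is large and $\delta_m<1$, then $|\mu_m-\lambda_m|\ge1$ by the gap property, so the bracket is at least $cm^{-2}e^{2\omega_m}$. This proves (3.4). ∎

### 3.2. Very small divisors are rare

The next proof is Jarník's three-point argument for lattice points on a convex curve.

**Lemma 3.2.** *Assume (1.3). The number of $m\in B_i$ with $\omega_m>m$ is bounded independently of $i$.*

*Proof.* Let $i$ be large. For such an $m$, choose $n$ with $|\lambda_n-\mu_m|<e^{-m}$, and put $X=m+\frac\nu2-\frac14$ and $Y=n+\frac\nu2-\frac14$. By (2.1) and (1.3), $Y^2-dX^2$ equals a fixed nonzero constant up to $O(m^{-2})$. Hence

$$Y=\sqrt d\,X+\frac AX+O(m^{-3})$$

with a fixed $A\neq0$. For three such points with $X_1<X_2<X_3$, the integer $D=(X_2-X_1)(Y_3-Y_2)-(X_3-X_2)(Y_2-Y_1)$ satisfies

$$D=A\,\frac{(X_2-X_1)(X_3-X_2)(X_3-X_1)}{X_1X_2X_3}+O\big((X_3-X_1)8^{-i}\big).$$

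If both gaps exceed a suitable constant $C_0$, the first term dominates. Then $1\le|D|\le C(X_3-X_1)^38^{-i}$, so $X_3-X_1\ge c2^i$. Every $C_0$-separated set of such indices therefore has bounded cardinality, and the lemma follows. ∎

### 3.3. The symbol of the quadratic term

For large $m$, we study the real function

$$M_m(z)=\int_0^1b(x)\Phi_m(x)|\phi(x,z)|^2dx\qquad\text{on the line } z=\frac{\mu_m}2+i\tau .$$

Write $k=j_{\nu,m}$, $\rho=\sqrt{d/2}$ and $z=\kappa^2\zeta^2$, where $\zeta=\xi+i\sigma$ and $\xi>0$. Then

$$\xi^2-\sigma^2=\rho^2k^2+O(1),\qquad \tau=2\kappa^2\xi\sigma,\qquad |\arg\zeta|<\pi/4 .$$

Put $\mathcal J(w)=\sqrt{\pi w/2}\,J_\nu(w)$ and $\gamma=\alpha/(4\kappa)$. Thus $\gamma=\frac12-\nu$ if $\alpha<1$, and $\gamma=\frac12+\nu$ if $\alpha\ge1$. The substitution $r=x^\kappa$ gives $M_m(z)=c_m|\zeta|^{-2\nu-1}P_m$, where $c\le c_m\le C$ and

$$P_m=(-1)^{m-1}\int_0^1b(r^{1/\kappa})\,r^{-\gamma}\mathcal J(kr)\,|\mathcal J(\zeta r)|^2\,dr .$$

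Hankel's expansion [17, §7.2] states that, for $|\arg w|\le\pi/4$ and $|w|\ge1$,

$$
\mathcal J(w)=\tfrac12\big(e_+(w)e^{i(w-\vartheta)}+e_-(w)e^{-i(w-\vartheta)}\big),\qquad \partial^j(e_\pm-1)=O(|w|^{-1-j}).\tag{3.5}
$$

Here $\vartheta=\frac{\pi\nu}2+\frac\pi4$, and $e_-=\overline{e_+}$ on the real axis. In the whole sector, $|\mathcal J(w)|\le C\min(1,|w|)^{\nu+1/2}e^{|\operatorname{Im}w|}$. For $\alpha>0$ and $d\ne1/2$, it follows that the improper integral

$$S=\int_0^\infty t^{-\gamma}\mathcal J(t)\,\mathcal J(\rho t)^2\,dt$$

converges. We show in the Appendix that

$$S>0\ \text{ if } d>\tfrac12,\qquad S<0\ \text{ if } d<\tfrac12\text{ and }\alpha<1.\tag{3.6}$$

**Proposition 3.3.** *Let $d\neq1/2$ and $\Lambda=\dfrac{k\cosh2\sigma}{2(k^2+4\sigma^2)}$. As $m\to\infty$, the following hold uniformly in $\sigma$.*

*(a) If $|\sigma|\ge\log^2k$, then $P_m=\Lambda(1+o(1))$.*

*(b) If $|\sigma|\le\log^2k$ and $\alpha>0$, then*

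$$P_m=\Lambda(1+o(1))+(-1)^{m-1}k^{\gamma-1}\big(b(0)S+o(1)\big).$$

*Proof.* Split the integral with a smooth partition of unity $\chi_0+\chi_1=1$, where $\chi_0=1$ on $[0,1/3]$ and $\chi_0=0$ on $[2/3,\infty)$.

*The end $r=1$.* By (3.5) and $k-\vartheta=(m-\frac12)\pi+O(1/k)$, on $[1/3,1]$ we have

$$(-1)^{m-1}\mathcal J(kr)=\operatorname{Im}\big(p(r)e^{ik(1-r)}\big),\qquad p=1+O(1/k)\text{ in }C^2 .$$

The number $p(1)$ is real, because $\mathcal J(k)=0$. Also

$$4|\mathcal J(\zeta r)|^2=|e_-|^2e^{2\sigma r}+|e_+|^2e^{-2\sigma r}+2\operatorname{Re}\big(e_+\overline{e_-}\,e^{2i(\xi r-\vartheta)}\big),$$

where $e_\pm=e_\pm(\zeta r)=1+O(1/k)$ in $C^2$. After two integrations by parts, the first two terms contribute

$$\sum_\pm\operatorname{Im}\frac{p(1)|e_\mp(\zeta)|^2e^{\pm2\sigma}}{4(\pm2\sigma-ik)}+O\Big(\frac{\cosh2\sigma}{k^2+\sigma^2}\Big)=\Lambda\big(1+O(1/k)\big).$$

The third term contributes $O(1)$, which is $o(\Lambda)$ in case (a). In case (b) its frequencies satisfy $|2\xi\pm k|\ge ck$, since $2\rho\ne1$. It then contributes $O(1/k)=o(k^{\gamma-1})$.

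*The end $r=0$.* Since $r^{-\gamma}|\mathcal J(kr)|\le Ck^\gamma$, this part is $O(k^\gamma e^{4|\sigma|/3})$. That proves (a).

In case (b), put $t=kr$. This part becomes $(-1)^{m-1}k^{\gamma-1}$ times

$$\int_0^k\chi_0(t/k)\,b\big((t/k)^{1/\kappa}\big)\,t^{-\gamma}\mathcal J(t)\,|\mathcal J(\zeta t/k)|^2dt .$$

Fix a large $R$. Since $\zeta/k\to\rho$, the integral over $(0,R)$ tends to $b(0)\int_0^Rt^{-\gamma}\mathcal J(t)\mathcal J(\rho t)^2dt$.

On $(R,k)$, (3.5) writes the integrand as a finite sum of terms $A(t)e^{\beta t}$. Here $|\beta|\ge c$, $|\operatorname{Re}\beta|\le2|\sigma|/k$, $|A^{(j)}(t)|\le Ct^{-\gamma-j}$ for $j\le2$, and $A=0$ near $k$. Two integrations by parts bound this tail, for large $k$, by

$$CR^{-\gamma}+C\int_R^kt^{-\gamma-2}e^{2|\sigma|t/k}dt\le CR^{-\gamma}+C\Big(\frac{\log^2k}k\Big)^{\gamma+1}e^{2|\sigma|}.$$

The last inequality follows by splitting at $t=k/\log^2k$. After multiplication by $k^{\gamma-1}$, the last term is $o(\Lambda)$. Letting $k\to\infty$ and then $R\to\infty$ proves (b). ∎

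**Corollary 3.4.** *Let $\alpha,d,\mathcal M$ be as in Theorem 1.2. For large $m\in\mathcal M$,*

$$M_m(z)\ge c\,|z|^{-2}|\phi(1,z)|^2\qquad\text{for all }\tau\in\mathbb R.\tag{3.7}$$

*For large $m\notin\mathcal M$, with $\tau_-=0$ and $\tau_+=m^{5/4}$,*

$$\pm M_m(z)\ge m^{-C}\qquad\text{whenever }\big||\tau|-\tau_\pm\big|\le m^{9/10}.\tag{3.8}$$

*Proof.* By (3.6), $m\in\mathcal M$ means that $(-1)^{m-1}b(0)S>0$. In that case $P_m\ge\Lambda/2$ on the whole line. Since $|\phi(1,z)|^2\le C|\zeta|^{-2\nu-1}\cosh2\sigma$ and $k^2+4\sigma^2\le C|z|$, we get (3.7).

Let $m\notin\mathcal M$. In the range near $\tau_-$ we have $|\sigma|\le1$, so $P_m\le-ck^{\gamma-1}$. In the range near $\tau_+$ we have $|\sigma|\asymp m^{1/4}$, so $P_m\ge\Lambda/2$. ∎

## 4. Boundary controllability of the linear system

We measure time backwards, by $s=T-t$. A *loop* is a real function $u\in L^2(\mathbb R\times(0,1))$ together with a control $\tilde v\in L^2(\mathbb R)$, both compactly supported in $s$, such that

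$$(\partial_s-\lambda_n)\langle u,\Phi_n\rangle=\Phi_n'(1)\,\tilde v\qquad\text{on }\mathbb R,\text{ for all }n .$$

Put

$$L_m(u)=\int e^{-\mu_ms}\langle u,\Phi_m\rangle\,ds,\qquad Q_m(u)=\int e^{-\mu_ms}\langle bu^2,\Phi_m\rangle\,ds .$$

A loop supported in $[0,T-t_0]$ corresponds, through $y_1(t)=u(T-t)$, to a solution of (2.2) with $y_1(t_0)=y_1(T)=0$. By (2.3),

$$\langle y_2(T),\Phi_m\rangle=e^{-\mu_m(T-t_0)}\langle y_2(t_0),\Phi_m\rangle+L_m(u)+Q_m(u).\tag{4.1}$$

For the linearized system the term $Q_m$ is absent.

**Lemma 4.1.** *For a loop, let $V(z)=\int e^{-zs}\tilde v\,ds$. Then $W=V/\phi(1,\cdot)$ is entire, and*

$$L_m(u)=I_mW(\mu_m),\qquad Q_m(u)=\frac1{2\pi}\int_{\mathbb R}\big(M_m|W|^2\big)\Big(\frac{\mu_m}2+i\tau\Big)d\tau .\tag{4.2}$$

*For large $m$,*

$$|L_m(u)|\le Cm^Ce^{-\omega_m}\max_{|z-\mu_m|\le3}|V(z)|.\tag{4.3}$$

*Proof.* The transform $U=\int e^{-zs}u\,ds$ satisfies $(z-\lambda_n)\langle U,\Phi_n\rangle=\Phi_n'(1)V$. Hence $V(\lambda_n)=0$, so $W$ is entire, and $U=W\phi$ by (3.2). This and Plancherel's formula give (4.2).

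For large $m$, one of the circles $|z-\mu_m|=1$ and $|z-\mu_m|=3$ is at distance at least $1$ from every $\lambda_n$. Apply the maximum principle to $W$ on that circle, and use (3.3) and (3.4). ∎

We now construct loops. Let $G$ be entire, real on $\mathbb R$, and such that $|G(z)|\le Ce^{C\sqrt{|z|}}$. By (3.1) and Cauchy's inequalities,

$$\phi(x,z)G(z)=\sum_lF_l(x)z^l,\qquad |F_l|\le C^{l+1}/l!^2\ \text{ on }[0,1].$$

If $w$ is a real, compactly supported Gevrey function of order $4/3$, the series

$$u=\sum_lF_l(x)\,w^{(l)}(s)\tag{4.4}$$

converges uniformly, together with its $s$-derivatives. By (3.2) it is a loop, with $\tilde v=u(\cdot,1)$ and $W(z)=G(z)\int e^{-zs}w\,ds$. Uniform bounds for these loops include $x=1$, so they also bound the controls.

Fix an even Gevrey function $g\ge0$ of order $4/3$, supported in $[-1,1]$, with $\int g=1$. Its Fourier transform satisfies $|\hat g(\tau)|\le Ce^{-c|\tau|^{3/4}}$.

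**Lemma 4.2.**

*(a) For every $T>0$, each $y_1(0)\in L^2$ can be driven to zero at time $T$ with $\|v\|_\infty\le C_T\|y_1(0)\|_{L^2}$.*

*(b) For $m\ge1$, $s_0\in\mathbb R$ and $0<\ell\le1$, there is a loop supported in $[s_0-\ell,s_0+\ell]$ such that $L_m(u)=1$, $L_l(u)=0$ for $l\ne m$, and*

$$\|u\|_\infty\le Cm^C\exp\big(\omega_m+\mu_ms_0+C\ell^{-3/2}\big).$$

*Proof.* (a) We follow [14, 15]. The free solution is $\phi(x,-\partial_t)w_0$, where

$$w_0(t)=\sum_n\frac{\langle y_1(0),\Phi_n\rangle}{\langle\phi(\cdot,\lambda_n),\Phi_n\rangle}\,e^{-\lambda_nt}.$$

By (3.1), $w_0$ is holomorphic for $\operatorname{Re}t>0$ and locally bounded by $C\|y_1(0)\|_{L^2}$. Multiply $w_0$ by a Gevrey cutoff of order $4/3$ that equals $1$ for $t\le T/3$ and $0$ for $t\ge2T/3$. Applying $\phi(x,-\partial_t)$ gives the required solution.

(b) Use (4.4) with $w=\ell^{-1}g(s/\ell)$ and $G(z)=\langle\phi(\cdot,(z+a)/d),\Phi_m\rangle$. The growth bound on $G$ is uniform in $m$. Also $G(\mu_l)=0$ for $l\neq m$, and $|G(\mu_m)|\ge cm^{-C}$. Since $g$ is even, $\int e^{-\mu_ms}w\,ds\ge1$. By (4.2) and (3.4), $|L_m(u)|\ge cm^{-C}e^{-\omega_m}$ and the other $L_l(u)$ vanish. Finally,

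$$\|u\|_\infty\le C\ell^{-1}\sum_l(C/\ell)^l\,l!^{-2/3}\le e^{C\ell^{-3/2}} .$$

Translate by $s_0$ and normalize. ∎

*Proof of Theorem 1.1.* If $T>T_{\rm lin}$, choose $0<\ell\le1$ with $T-3\ell>T_{\rm lin}$, and drive $y_1$ to zero at time $\ell$. Let $u_m$ be the loops of Lemma 4.2(b) with $s_0=\ell$. The series

$$u=-\sum_me^{-\mu_m(T-\ell)}\langle y_2(\ell),\Phi_m\rangle\,u_m$$

converges uniformly, and the linear form of (4.1) gives $y(T)=0$.

Conversely, suppose that $y_0=(0,\sum_m m^{-1}\Phi_m)$ is driven to zero at time $T$. Then $y_1$ defines a loop supported in $[0,T]$, and (4.3) gives $m^{-1}e^{-\mu_mT}\le Cm^Ce^{-\omega_m}$. Hence $T\ge T_{\rm lin}$. ∎

## 5. Boundary controllability of the nonlinear system

### 5.1. Modes on which the reaction has a sign

**Proposition 5.1.** *Let $\mathcal M$ be any set of indices such that (3.7) holds for all large $m\in\mathcal M$. If $\mathcal B(\mathcal M)=\infty$, then (1.1) is rigid.*

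*Proof.* Let $y(T)=0$. If $v=0$ on $(T',T)$, then (2.2) and (2.3) give $y=0$ on $[T',T]$. In particular, $v=0$ implies $y_0=0$. Suppose that $v\neq0$. After decreasing $T$, we may assume that $T$ belongs to the essential support of $v$.

Subtract from $y_1$ a solution with the same initial value that is driven to zero at time $T/2$. This gives a loop $(u,\tilde v)$ supported in $[0,T]$, which equals $(y_1,v)(T-s)$ for $0\le s\le T/2$. By (2.3),

$$L_m(u)+Q_m(u)=O\big(m^Ce^{-\mu_mT/2}\big).\tag{5.1}$$

Here and below the constants may depend on the solution. Define

$$p(s)=\int_0^s\tilde v,\qquad H(r)=\int_0^Te^{-2rs}p(s)^2ds .$$

Since $V(z)/z=\int_0^\infty e^{-zs}p\,ds$, formulas (4.2) and (3.7) and Plancherel's formula give

$$Q_m(u)\ge cH(\mu_m/2)\qquad\text{for large }m\in\mathcal M .$$

For $|z-\mu_m|\le3$, the Cauchy–Schwarz inequality gives $|V(z)|\le Cm^2\big(H(\mu_m)^{1/2}+e^{-\mu_mT}\big)$. Inserting these bounds and (4.3) into (5.1), we obtain

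$$H(\mu_m/2)\le Cm^C\big(e^{-\omega_m}H(\mu_m)^{1/2}+e^{-\mu_mT/2}\big).\tag{5.2}$$

Write $H(r)=H(0)e^{-2r\theta(r)}$. Then $e^{-\theta(r)}$ is the $L^{2r}$ norm of $e^{-s}$ for the probability measure $p^2ds/H(0)$ on $(0,T)$. The support of this measure contains $0$. Therefore $\theta$ is nonincreasing and tends to $0$ at infinity.

It follows that the last term of (5.2) can be absorbed in the left side for large $m$. Taking logarithms,

$$\omega_m\le\mu_m\big(\theta(\mu_m/2)-\theta(\mu_m)\big)+C\log m .$$

Choose an integer $N$ such that $4^{i-N}\le\mu_m/2\le\mu_m\le4^{i+N}$ for $m\in B_i$ and large $i$. Then

$$4^{-i}\max_{\mathcal M\cap B_i}\omega_m\le4^N\big(\theta(4^{i-N})-\theta(4^{i+N})\big)+Ci\,4^{-i}.$$

The differences telescope, so $\mathcal B(\mathcal M)<\infty$. This is a contradiction. ∎

### 5.2. Modes that the reaction can move both ways

**Lemma 5.2.** *Let $m$ be large and satisfy (3.8), and let $s_0\in\mathbb R$. There are loops $u^\pm$ supported in $|s-s_0|\le m^{-1/2}$ such that*

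$$L_l(u^\pm)=0\ \text{ for all }l,\qquad Q_m(u^\pm)=\pm1,\qquad e^{-\mu_ms}|u^\pm(s,x)|^2\le e^{Cm^{1/4}} .$$

*Proof.* By translation and rescaling we may take $s_0=0$. Use (4.4) with

$$G(z)=\phi\Big(1,\frac{z+a}d\Big),\qquad w(s)=2\sqrt m\,e^{\mu_ms/2}g(\sqrt m\,s)\cos(\tau_\pm s).$$

Since $G$ vanishes at every $\mu_l$, all the $L_l(u)$ vanish. On the line $z=\mu_m/2+i\tau$,

$$W(z)=G(z)\Big[\hat g\Big(\frac{\tau-\tau_\pm}{\sqrt m}\Big)+\hat g\Big(\frac{\tau+\tau_\pm}{\sqrt m}\Big)\Big].$$

By (3.1), on this line $|\phi(x,z)G(z)|\le e^{C\psi(|\tau|)}$, where $\psi(t)=\min(t/m,\sqrt t)$. The function $\psi$ is increasing and subadditive, and $\psi(t)\le t^{3/4}m^{-1/2}$. With $\beta=\big||\tau|-\tau_\pm\big|/\sqrt m$, this gives $\psi(|\tau|)\le m^{1/4}+m^{-1/8}\beta^{3/4}$. Hence, for large $m$,

$$|\phi(x,z)W(z)|\le\exp\big(Cm^{1/4}-c\beta^{3/4}\big).\tag{5.3}$$

Fourier inversion yields $e^{-\mu_ms/2}|u|\le e^{Cm^{1/4}}$.

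By (5.3), the region $\beta\ge m^{2/5}$ contributes $O(e^{-cm^{3/10}})$ to the integral in (4.2). In the remaining region, (3.8) holds. On the interval $1\le\tau-\tau_\pm\le2$ the bracket in $W$ is at least $1/2$, and $|G|\ge m^{-C}$ by (3.3). Thus $\pm Q_m(u)\ge m^{-C}$, and it remains to normalize. ∎

### 5.3. Construction of the null control

**Proposition 5.3.** *Let $\mathbb N^*$ be the disjoint union of $\mathcal L$ and $\mathcal E$. Assume that $\mathcal B(\mathcal L)<\infty$, that $\sum_{m\in\mathcal E}m^{-1/2}<\infty$, and that (3.8) holds for all large $m\in\mathcal E$. Then (1.1) is STLNC.*

*Proof.* Fix $T>0$. Each mode will receive its own time interval. We use the linear coupling for the modes of $\mathcal L$ and the quadratic term for those of $\mathcal E$.

*Step 1: the intervals.* Put $\Omega_i=\max_{\mathcal L\cap B_i}\omega_m$, and choose $K$ such that $2K\mu_{2^i-1}\ge4^i$ for large $i$. For $m\ge m_0$, define

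$$\ell_m=m^{-7/6}+m^{-1/2}\mathbf 1_{\mathcal E}(m)+K\sum_i4^{-i}\Omega_i\,\mathbf 1_{\{m=2^i-1\}} .$$

This sequence is summable by hypothesis. Take $m_0$ so large that $\sum_{m\ge m_0}\ell_m\le T/32$, that Lemma 5.2 applies to all $m\ge m_0$ in $\mathcal E$, and that (5.7) below holds. Move the indices $m<m_0$ into $\mathcal L$, and put $\ell_m=T/(32m_0)$ for them.

Let $s_m=4\sum_{l\ge m}\ell_l$, so that $s_1\le T/4$. Let $\bar s_m$ be the midpoint of $[s_{m+1},s_m]$. The intervals $J_m=[\bar s_m-\ell_m,\bar s_m+\ell_m]$ are disjoint.

*Step 2: the weights.* Define

$$h_1=\mu_1s_1,\qquad h_m=h_{m-1}+(\mu_m-\mu_{m-1})s_m,\qquad f_m(s)=h_m-\mu_ms .$$

Then $h_m\le\mu_ms_1$ and $f_m(s)-f_{m-1}(s)=(\mu_m-\mu_{m-1})(s_m-s)$. Summing the last identity gives

$$f_l(s)\le f_m(s)-|\mu_l-\mu_m|\,\ell_m\qquad\text{for }s\in J_m\text{ and all }l.\tag{5.4}$$

Also $f_m(s_m)=4\sum_{l<m}\mu_l\ell_l$. By the choice of $\ell_l$ and $K$,

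$$f_m\ge cm^{11/6}+2\Omega_i\qquad\text{on }J_m,\text{ for large }m\in B_i.\tag{5.5}$$

Since $\|\Phi_l\|_{L^1}\le1$, every bounded loop satisfies

$$e^{h_l}|Q_l(u)|\le\|b\|_\infty\int e^{f_l(s)}\|u(s)\|_\infty^2\,ds .$$

*Step 3: the elementary loops.* For $m\in\mathcal L$, let $u_m$ be $e^{-h_m}$ times the loop of Lemma 4.2(b), with $s_0=\bar s_m$ and $\ell=\min(\ell_m,m^{-7/6})$. Then

$$\|u_m\|_\infty\le C\exp\big(\omega_m+Cm^{7/4}-f_m(\bar s_m)\big),$$

and $f_m$ varies by $O(m^{5/6})$ on the support of $u_m$. Since $7/4<11/6$, inequalities (5.4) and (5.5) give

$$\sup_le^{h_l}|Q_l(u_m)|\le C\exp\big(2\omega_m+Cm^{7/4}-f_m(\bar s_m)\big)\le Ce^{-m}.\tag{5.6}$$

These constants may depend on $T$ and $m_0$.

For $m\in\mathcal E$, let $u_m^\pm$ be $e^{-h_m/2}$ times the loops of Lemma 5.2, with $s_0=\bar s_m$. Then $Q_m(u_m^\pm)=\pm e^{-h_m}$ and $e^{f_m}|u_m^\pm|^2\le e^{Cm^{1/4}}$. For $l\neq m$ we have $|\mu_l-\mu_m|\ell_m\ge c\sqrt m$. Hence (5.4) gives

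$$\sum_{m\in\mathcal E}\ \sup_{l\ne m,\ \pm}e^{h_l}|Q_l(u_m^\pm)|\le C\sum_{m\ge m_0}e^{Cm^{1/4}-c\sqrt m}\le\frac14 .\tag{5.7}$$

The constants here do not depend on $m_0$, so the choice in Step 1 is possible. By (5.5), all the loops $u_m$, $u_m^\pm$ and their controls are uniformly bounded.

*Step 4: the fixed point.* Drive $y_1$ to zero at time $T/2$ by Lemma 4.2(a). For $\varepsilon>0$ and $X=(X_m)$ in the closed unit ball of $\ell^\infty$, let $X_m^\pm$ be the positive and negative parts of $X_m$, and set

$$u=\varepsilon\sum_{m\in\mathcal L}X_mu_m+\sum_{m\in\mathcal E}\Big(\sqrt{\varepsilon X_m^+}\,u_m^++\sqrt{\varepsilon X_m^-}\,u_m^-\Big).$$

The nonzero terms have disjoint supports. So the series converges in $L^2$ to a bounded loop supported in $[0,T/4]$, and $Q_l(u)$ has no cross terms. By (4.1), the condition $y(T)=0$ is equivalent to $X+R(X)=Y$, where

$$R(X)_l=\varepsilon\sum_{m\in\mathcal L}X_m^2\,e^{h_l}Q_l(u_m)+\sum_{m\in\mathcal E\setminus\{l\}}e^{h_l}\big(X_m^+Q_l(u_m^+)+X_m^-Q_l(u_m^-)\big),$$

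$$Y_l=-\varepsilon^{-1}e^{h_l-\mu_lT/2}\langle y_2(T/2),\Phi_l\rangle .$$

We have $R(0)=0$. By (5.6) and (5.7), $R$ is $\frac12$-Lipschitz on the unit ball if $\varepsilon$ is small. Since $h_l\le\mu_ls_1$ and $\|\Phi_l\|_\infty\le Cl^C$,

$$\|Y\|_{\ell^\infty}\le C\varepsilon^{-1}\|y_2(T/2)\|_{L^1}\le C\varepsilon^{-1}\big(\|y_0\|_{L^2}+\|y_0\|_{L^2}^2\big).$$

For small $y_0$ this is at most $1/2$, and Banach's fixed-point theorem gives a solution $X$. The control is bounded by $C(\sqrt\varepsilon+\|y_0\|_{L^2})$, which can be made as small as we wish. ∎

### 5.4. Proofs of Theorems 1.2 and 1.4

*Proof of Theorem 1.2.* Part 2 follows from Corollary 3.4 and Proposition 5.1.

For part 1, let $\mathcal E=\{m\notin\mathcal M:\omega_m>m\}$ and let $\mathcal L$ be its complement. Then

$$\mathcal B(\mathcal L)\le\mathcal B(\mathcal M)+\sum_i4^{-i}2^{i+1}<\infty .$$

Lemma 3.2 gives $\sum_{\mathcal E}m^{-1/2}<\infty$, and Corollary 3.4 gives (3.8) for large $m\in\mathcal E$. Proposition 5.3 applies. ∎

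*Proof of Theorem 1.4.* Here $\mathcal J=\sin$ and $k=m\pi$. For even $m$, direct integration gives

$$P_m=\frac k2\Big[\frac{\cosh2\sigma-1}{k^2+4\sigma^2}+\frac{1-\cos2\xi}{k^2-4\xi^2}\Big].$$

If $|\sigma|\le\log^2k$ and $m$ is large, then $0<k^2-4\xi^2\le k^2+4\sigma^2$, because $d<1/2$. Hence $P_m\ge k|\sin\zeta|^2/(k^2+4\sigma^2)$. Together with Proposition 3.3(a), this proves (3.7) for large even $m$.

Let $\|\cdot\|$ denote the distance to $\mathbb Z$. Condition (1.2) holds, and $\delta_m\asymp m\|m\sqrt d\|$ for large $m$. So $\omega_m=-\log\|m\sqrt d\|+O(\log2m)$, and the error does not affect the convergence of $\mathcal B$. Since $\|2m\sqrt d\|\le2\|m\sqrt d\|$, the series $\mathcal B(2\mathbb N^*)$ and $\mathcal B(\mathbb N^*)$ converge or diverge together. By Proposition 5.3 with $\mathcal E=\emptyset$ and by Proposition 5.1, the system is STLNC if $\mathcal B(\mathbb N^*)<\infty$, and rigid otherwise.

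Finally, $1/(2q_{j+1})<\|q_j\sqrt d\|<1/q_{j+1}$, and $\|m\sqrt d\|\ge\|q_j\sqrt d\|$ for $m<q_{j+1}$. Each $B_i$ contains at most two of the $q_j$. Therefore, for large $i$,

$$\frac12\sum_{q_j\in B_i}\frac{\log q_{j+1}}{q_j^2}\le4^{-i}\max_{m\in B_i}\log\frac1{\|m\sqrt d\|}\le4^{-i}\sum_{q_j<2^{i+1}}\log(2q_{j+1}).$$

Summing over $i$ shows that $\mathcal B(\mathbb N^*)<\infty$ if and only if $\sum_jq_j^{-2}\log q_{j+1}<\infty$. ∎

### 5.5. Proof of Theorem 1.3

Fix a closed disc $D\subset(1/2,\infty)\times\mathbb R$ on which $d\neq1$ and (1.3) holds. It suffices to find a suitable point in $D$.

On $D$, the function $\delta_m$ is $Cm^2$-Lipschitz, and only $O(m)$ eigenvalues $\lambda_n$ can come within distance $1$ of $\mu_m$. Consider a segment in $D$, parametrized by $a$, along which $|\partial_a\mu_m|\ge c/m$. On that segment,

$$\operatorname{meas}\{a:\delta_m<\eta\}\le Cm^2\eta\qquad(0<\eta\le1).\tag{5.8}$$

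Call a point *regular* if $\inf_mm^4\delta_m>0$. By (5.8) on a segment with $d$ constant and the Borel–Cantelli lemma, there is a regular point $p_0$ in the interior of $D$.

Put $\varepsilon_i=T_1+1/i$ if $T_1<\infty$, and $\varepsilon_i=i$ otherwise. We construct regular points $p_i=(d_i,a_i)$ and integers $N_i\le m_i\le N_{i+1}/2$. We take every $m_i$ in $\mathcal M$ if $T_2=\infty$, and every $m_i$ outside $\mathcal M$ if $T_2=0$.

Given $p_{i-1}$, choose $N_i$ so large that the closed disc of radius $2N_i^{-7}$ about $p_{i-1}$ lies in the interior of $D$. By regularity we may also require that, on this disc,

$$\tfrac12\le\delta_m/\delta_m(p_{i-1})\le2\qquad\text{for all }m<N_i.\tag{5.9}$$

For a large $m_i\ge N_i$ of the prescribed parity, consider the lines

$$d\lambda_{m_i}-a=\lambda_n+e^{-\varepsilon_id_{i-1}\lambda_{m_i}},\qquad n\ge1 .$$

Along them $\partial_ad=1/\lambda_{m_i}$, and in $D$ consecutive lines are $O(1/m_i)$ apart. So, if $m_i$ is large enough, one of them stays within $N_i^{-7}$ of $p_{i-1}$ for $|a-a_{i-1}|\le N_i^{-7}/2$. On that segment,

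$$\delta_{m_i}=e^{-\varepsilon_id_{i-1}\lambda_{m_i}},\qquad |\partial_a\mu_m|=\Big|\frac{\lambda_m}{\lambda_{m_i}}-1\Big|\ge\frac cm\quad(m\ne m_i).$$

By (5.8), almost every point of the segment is regular. Moreover, the points where $\delta_m<m^{-11}$ for some $m\ge N_i$, $m\neq m_i$, have measure at most $CN_i^{-8}$. This is less than $N_i^{-7}$ if $N_i$ is large. We choose a regular point $p_i$ of the segment outside that set.

The points $p_i$ converge to some $p\in D$, with $|p-p_{i-1}|\le2N_i^{-7}$ for all $i$. By (5.9), condition (1.2) holds at $p$, and

$$\frac{\omega_{m_i}}{\mu_{m_i}}=\varepsilon_i(1+o(1)),\qquad \omega_m=O(\log 2m)\ \text{ for all other }m .$$

Thus $T_{\rm lin}=T_1$. The $m_i$ lie in distinct dyadic blocks, and $\sum_i\varepsilon_i=\infty$. So $\mathcal B(\mathcal M)$ is infinite if the $m_i$ belong to $\mathcal M$, and finite otherwise. Theorem 1.2 gives $T_{\rm nl}=T_2$. ∎

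## Appendix. Proof of (3.6)

Up to a positive factor, $S=\int_0^\infty t^{3/2-\gamma}J_\nu(t)J_\nu(\rho t)^2dt$.

**The case $1\le\alpha<2$.** The exponent is $1-\nu$. Sonine's formula [17, §13.46] states that, if $\nu>-1/2$ and $A_1,A_2,A_3$ are the sides of a triangle of area $\Delta>0$, then

$$\int_0^\infty t^{1-\nu}\prod_{j=1}^3J_\nu(A_jt)\,dt=\frac{2^{\nu-1}\Delta^{2\nu-1}}{\sqrt\pi\,\Gamma(\nu+\frac12)(A_1A_2A_3)^\nu}.$$

The numbers $1,\rho,\rho$ form such a triangle when $d>1/2$. Hence $S>0$.

**The case $0<\alpha<1$.** The exponent is $1+\nu$, with $0<\nu<1/2$. We use the formulas [17, §§5.4, 13.21]

$$J_\nu(w)^2=\frac1{\sqrt\pi}\sum_{l\ge0}\frac{(-1)^l\,\Gamma(\nu+l+\frac12)\,w^{2\nu+2l}}{l!\,\Gamma(\nu+l+1)\Gamma(2\nu+l+1)},$$

$$\int_0^\infty t^{s-1}K_\nu(t)\,dt=2^{s-2}\,\Gamma\Big(\frac{s-\nu}2\Big)\Gamma\Big(\frac{s+\nu}2\Big)\qquad(s>\nu).$$

For $p>2\rho$, termwise integration is justified by absolute convergence and gives

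$$\int_0^\infty t^{1+\nu}K_\nu(pt)J_\nu(\rho t)^2dt=\frac{2^{3\nu}\,\Gamma(\nu+\frac12)\,\rho^{2\nu}}{\sqrt\pi\;p^{1+\nu}(p^2+4\rho^2)^{\nu+1/2}} .$$

By analyticity this holds for $\operatorname{Re}p>0$.

For large $t$, the integrand is a combination of $t^{-\gamma}e^{-pt}$ and $t^{-\gamma}e^{-(p\pm2i\rho)t}$, up to $O(t^{-\gamma-1})$. Since $\gamma>0$ and $2\rho\ne1$, one integration by parts shows that we may let $p\to-i$. We have

$$K_\nu(-it)=\frac{i\pi}2e^{i\pi\nu/2}H^{(1)}_\nu(t),\qquad (-i)^{-1-\nu}=ie^{i\pi\nu/2},\qquad \operatorname{Re}H_\nu^{(1)}=J_\nu .$$

Therefore $S$ is a positive multiple of $\operatorname{Re}\,(2d-1-i0)^{-\nu-1/2}$. This number is positive if $d>1/2$. If $d<1/2$, it equals $-(1-2d)^{-\nu-1/2}\sin\pi\nu<0$. ∎
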